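\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,multicol,indentfirst}

\newtheorem{theorem}{Theorem}

\begin{document}
\thispagestyle{empty}

\begin{flushleft}
\Large\bfseries\boldmath
A Short Proof that Freeze-Tag is NP-Complete in 3D with $L_1$ Distance
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{4mm}
\noindent{\small\bf Abstract}\quad{\small In the Freeze-Tag Problem (FTP) of
Arkin et al.\ \cite{ABF}, one active robot has to awaken a swarm of frozen
ones, and each awakened robot joins the effort. Silva \cite{Sil} showed that
the problem is NP-Complete in 3D with $L_1$ distance. We give a simpler proof,
by reduction from Hamiltonian Path in grid graphs. The construction consists
of two coordinate formulas, and a single use of Kraft's inequality recovers a
Hamiltonian path from any schedule that meets the time limit. The robots
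occupy distinct integer points with polynomially bounded coordinates, so the
problem is NP-Complete in the strong sense.}

\vspace*{3mm}
\noindent{\small\bf Keywords}\quad{\small Freeze-Tag, NP-Completeness, Grid
Graphs, Kraft's Inequality, Computational Geometry}
\vspace*{4mm}

\begin{multicols}{2}

\section{Introduction}

An instance of the Freeze-Tag Problem \cite{ABF} specifies the positions of
some robots in a metric space, together with a time limit $L$. One robot, the
\emph{source}, is active at time zero, and the rest are frozen. Active robots
travel with speed at most one, and a frozen robot becomes active when one of
them arrives at its position. The \emph{makespan} of a schedule is the time of
its last awakening, and the question is whether some schedule awakens every
robot with makespan at most $L$. Our space is $\mathbb{R}^3$ with the $L_1$
distance, and all input numbers are rational.

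NP-Hardness was established for weighted stars by Arkin et al.\ \cite{ABF},
for the Euclidean plane by Abel, Akitaya and Yu \cite{AAY}, and for 3D with
$L_p$ distance, $p>1$, by Demaine and Rudoy \cite{DR}. Johnson \cite{Joh} gave
another proof for Euclidean 3D. The case of 3D with $L_1$ distance is due to
Silva \cite{Sil}; see also Pedrosa and Silva \cite{PS}. These two authors have
since announced hardness for the $L_1$ plane \cite{SP}, a stronger statement
that we do not reprove.

The reduction of \cite{Sil} starts from Monotone 3SAT. It uses several
families of robots for the variables, the clauses and the occurrences of
literals, and it brings a schedule to a normal form, in several steps, before
reading off an assignment. Our reduction has just two kinds of frozen robots
and never modifies a schedule. We draw a grid graph on one face of an $L_1$
sphere around the source, and add distant robots whose positions depend only
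on the number of vertices. Their distances are staggered so that, each time a
vertex is awakened, one robot must leave the graph at once. This leaves a
single robot to visit all the vertices.

Keeping robots busy by means of distant targets is a known device, which
appears in \cite{ABF} and \cite{Sil}. We also claim no originality for
starting from a grid graph, which, as we recall, was already done for 3D with
$p>1$. (We did not have the texts of \cite{DR,Joh,PS,SP} at hand, so our
detailed comparison is with \cite{Sil}.) What shortens the proof is the
combination of a drawing in which every vertex is equally far from any given
target with the classical inequality of Kraft \cite{Kra}.

\section{Reduction}

A \emph{grid graph} has a finite vertex set $V\subset\mathbb{Z}^2$, and two
vertices are adjacent iff they are at distance one. We reduce from the problem
of deciding whether a grid graph has a Hamiltonian path, with no prescribed
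endpoints. This problem is NP-Complete \cite{PV} (see also \cite{IPS} and
\cite[Lemma 3.1]{DER}), and that is the only result we use without proof. We
write $|AB|$ for the $L_1$ distance between points $A$ and $B$.

As usual \cite{ABF}, we describe schedules by trees. A \emph{wake-up tree} is
a tree on the set of all robots, rooted at the source, in which the root has
at most one child and every other node has at most two. The length of an edge
is the distance between the initial positions of its ends. The makespan of the
tree is the greatest length of a path starting at the root.

A schedule of makespan at most $L$ exists iff a wake-up tree of makespan at
most $L$ does. Indeed, given a tree, send the source to its child, and on each
arrival at a node send the two robots now present there to its children, one
to each. Given a schedule, list the awakenings in the order in which they
happen. If $r$ awakens $q$, let the parent of $q$ be the previous robot
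awakened by $r$, or $r$ itself if there is none. The only possible children of
a robot are then the first robot it awakens and the next robot awakened by its
own awakener. Moreover, each child is awakened after its parent, with a delay
of at least the length of the edge between them.

\begin{theorem}
In 3D with $L_1$ distance, the FTP is NP-Complete. This holds even if the $N$
robots start at distinct points and the coordinates and the time limit are
integers between $0$ and $2N^2$.
\end{theorem}

\begin{proof}
The makespan of a wake-up tree can be computed exactly in polynomial time,
since $L_1$ distances are rational. So the problem belongs to NP.

Let $H$ be a grid graph with vertex set $V$, and let $n=|V|$. A disconnected
graph has no Hamiltonian path, so we may assume that $H$ is connected and,
after a translation, that $V\subseteq\{0,\dots,n-1\}^2$.

Set $L=4n(n+4)$ and put the source at the origin $O$. For each
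$v=(a,b)\in V$, put a \emph{vertex robot} $p_v$ at
\[
P_v=(2a;\ n-a+2b;\ 3n-a-2b).
\]
For each $k=1,\dots,n+1$, put a \emph{guard} $g_k$ at
\[
G_k=4\cdot\bigl(kn;\ (n+2-k)n;\ 2n+1-k\bigr).
\]
We need three facts about these points.

\medskip\noindent
(a) \emph{$|OP_v|=4n$ and $|P_vG_k|=L-4(k-1)-4n$.}

The coordinates of $P_v$ are nonnegative and add up to $4n$. Those of $G_k$
add up to $L-4(k-1)$, and each is at least $4n$, hence at least the
corresponding coordinate of $P_v$.

\medskip\noindent
(b) \emph{If $u\ne v$, then $|P_uP_v|\ge4$, with equality iff $u$ and $v$ are
adjacent in $H$.}

For $u-v=(x,y)$, this distance is $2|x|+|2y-x|+|2y+x|$. It equals $4|x|$ if
$y=0$, it equals $4|y|$ if $x=0$, and otherwise it is at least
$2|x|+4|y|\ge6$.

\medskip\noindent
(c) \emph{If $j\ne k$, then $|OG_j|+|G_jG_k|>L$.}

We have $|OG_j|=L-4(j-1)\ge L-4n$, and the first two coordinates give
$|G_jG_k|\ge8n$.

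\medskip
The $N=2n+2$ points are thus distinct, their coordinates lie between $0$ and
$L\le2N^2$, and they can be computed in polynomial time.

By (a) and (b), for any $d\ge1$ distinct vertices $v_1,\dots,v_d$, the length
$\ell$ of the route $O,P_{v_1},\dots,P_{v_d},G_k$ satisfies
\begin{equation}\label{eq:route}
\ell\ \ge\ L+4(d-k),
\end{equation}
with equality iff $v_1,\dots,v_d$ is a path in $H$. We now show that $H$ has a
Hamiltonian path iff there is a wake-up tree of makespan at most $L$.

\medskip
$(\Longrightarrow)$ Let $v_1,\dots,v_n$ be a Hamiltonian path. Hang the chain
$p_{v_1},\dots,p_{v_n}$ from the source, make $g_k$ a child of $p_{v_k}$ for
each $k\le n$, and make $g_{n+1}$ the second child of $p_{v_n}$. The result is
a wake-up tree whose leaves are the guards. By the equality case of
\eqref{eq:route}, it reaches $g_1,\dots,g_n$ at time $L$ and $g_{n+1}$ at time
$L-4$.

\medskip
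$(\Longleftarrow)$ Take any wake-up tree of makespan at most $L$. By (c) and
the triangle inequality, no guard is an ancestor of another. So all the nodes
strictly between the source and $g_k$ are vertex robots. Let $d_k$ be their
number. By \eqref{eq:route}, $d_k\le k$.

Walk down the tree from the child of the source, choosing a child uniformly at
random at each step. The walk meets $g_k$ with probability at least
$2^{-d_k}$, and it never meets two guards. This gives Kraft's inequality,
\[
\sum_{k=1}^{n+1}2^{-d_k}\le1 .
\]
If $d_n\le n-1$, then the left-hand side is at least
\[
\Bigl(\sum_{k=1}^{n-1}\frac1{2^k}+\frac1{2^{n-1}}\Bigr)+\frac1{2^{n+1}}
=1+\frac1{2^{n+1}},
\]
a contradiction. Hence $d_n=n$, that is, the route to $g_n$ passes through all
$n$ vertex robots. Its length is at most $L$, so \eqref{eq:route} holds with
equality for $d=k=n$. The vertices along this route therefore form a
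Hamiltonian path of $H$.
\end{proof}

\section{Conclusion}

The proof relies on a face of the $L_1$ sphere being large enough to hold a
grid graph. In the plane these faces are segments, so the construction does
not carry over. It would be interesting to know whether the planar result
announced in \cite{SP} admits a counting argument of the same kind.

\small
\end{multicols}
\end{document}
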